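# On Exact and Approximate Certainty Equivalence of Demand Charge Reduction with Dependent Errors and Lossy Storage

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the use of a battery to lower the expected peak demand when each action is chosen before that period's demand is seen. For lossless storage without power limits and i.i.d. continuous forecast errors, Yu, Qin and Rajagopal showed that some solution of the deterministic problem is optimal. We extend their theorem to dependent errors, power limits and any round-trip efficiency $\eta\le1$, using one explicit offline schedule that does not depend on the error law. Under a balance condition weaker than exchangeability, its expected peak exceeds the deterministic optimum by at most $1/\eta$ times as much as that of the best adaptive policy. No policy chosen without knowledge of the error law has a better worst-case factor. For $\eta=1$ the schedule is exactly optimal, and among laws with a joint density the balance condition is necessary for this to hold on all instances. For i.i.d. errors with a log-concave density the gap is quadratic in $1-\eta$: with billed demand floored at zero, the worst-case ratio of expected demand charges is exactly $(1+\eta)^2/(4\eta)$.**

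## I. Introduction

A demand charge bills a customer for the largest load of a billing cycle. A battery can lower this load, but it must be operated on uncertain forecasts, and the maximum couples all periods of the cycle. It is therefore useful to know when a schedule computed from the forecast alone can compete with a controller that knows the error law and reacts to every observation.

Storage control under a demand charge has been approached in several ways. Jin and Xu [2] and Jones and Peet [3] use dynamic programming with the running peak as a state. Flamm *et al.* [4] develop stochastic model predictive controllers. Yang *et al.* [5] derive a threshold structure in a model with losses and flexible demand, and test an approximation algorithm by simulation. Mo *et al.* [6] study online peak minimization through competitive analysis. For deterministic lossless allocation, it is classical that one "flattest" allocation minimizes all symmetric convex costs at once [7]–[9].

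The closest work is that of Yu, Qin and Rajagopal [1]. Their main result, Theorem 3, says that some solution of the deterministic counterpart is optimal for the stochastic control problem. It assumes lossless storage, no power limits, and i.i.d. errors with a density. We know of no later certainty equivalence guarantee for this problem that covers conversion losses or determines which dependence is allowed.

We analyze a particular deterministic solution, the *leveling control*, and obtain three results.

(i) Under a balance condition on the errors, its excess over the deterministic peak is within a factor $1/\eta$ of the optimal excess (Theorem 1). The case $\eta=1$ contains the theorem of [1]. No distribution-free policy has a smaller factor (Theorem 4).

(ii) For lossless storage and errors with a joint density, balance is necessary and sufficient for the leveling control to be optimal on all instances (Theorem 2).

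(iii) For i.i.d. log-concave errors the gap is of second order in $1-\eta$ (Theorem 3). For example, with $\eta=0.9$ and Gaussian errors of standard deviation $\sigma$, no adaptive policy improves the expected peak by more than $0.0028\sigma$. This holds for every horizon, forecast, capacity and power limit.

Several ingredients have earlier sources. Lemma 1 is the exchange argument behind Fujishige's lexicographically optimal base [8]. For exchangeable errors, Lemma 3 is a conditional form of the rank-order property of discrete choice [10], [11]. Martingale multipliers for adaptive decisions go back to Rockafellar and Wets [12]. Raising distribution functions to powers, as in Lemma 4, is the device that links Gumbel errors to Luce's choice rule [13]. Here these ideas are combined into lower bounds on the cost of every adaptive policy.

### A. Organization

Section II states the model. Section III proves the guarantees and the characterization. Section IV computes the control. Section V gives worst-case examples, and Section VI concludes.

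### B. Notation

Let $\mathcal T=\{1,\dots,T\}$, $y^+=\max(y,0)$ and $y^-=\max(-y,0)$. Vectors are bold, and $\mathbf e_t$ is the $t$-th unit vector. We set $\operatorname{sgn}0=0$. Relations between random variables hold almost surely.

## II. Problem Formulation

The net demand is $d_t=\widehat d_t+\epsilon_t$, with a known forecast $\widehat{\mathbf d}\in\mathbb R^T$. The errors are integrable and have mean zero. Further assumptions on their joint law are stated where needed.

The storage draws $u_t$ in period $t$, with $u_t<0$ meaning discharge. We measure stored energy by the amount that can be delivered, so both conversion losses enter through the round-trip efficiency $\eta\in(0,1]$. Starting from a given $b_1$,

$$b_{t+1}=b_t+g(u_t),\qquad g(u):=\min(u,\eta u). \tag{1}$$

The constraints are

$$\underline b_{t+1}\le b_{t+1}\le\overline b_{t+1},\qquad \underline u_t\le u_t\le\overline u_t,\qquad t\in\mathcal T. \tag{2}$$

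The energy limits are finite, and the power limits may be infinite. The set $\mathcal U$ of feasible sequences is compact, and we assume it is nonempty.

Let $\xi$ be a random seed independent of the errors, and let $\mathcal F_t=\sigma(\xi,\epsilon_1,\dots,\epsilon_{t-1})$. A *policy* $\mathbf U$ consists of measurable rules $U_t=\pi_t(\xi,\epsilon_1,\dots,\epsilon_{t-1})$ that produce an element of $\mathcal U$ on every history. Fixed sequences are special policies.

Let $z\in[-\infty,\infty)$ be a floor on billed demand, such as zero or a peak already recorded. The expected billed peak and the expected bill are

$$Z(\mathbf U)=\mathbb E\max\Big(z,\ \max_t(d_t+U_t)\Big),\qquad J(\mathbf U)=p\,\mathbb E\sum_t(d_t+U_t)+qZ(\mathbf U),$$

where $p,q>0$. The stochastic control problem and its deterministic counterpart are

$$Z^\star_{\rm SC}=\inf_{\mathbf U}Z(\mathbf U), \tag{SC}$$

$$Z^\star_{\rm D}=\min_{\mathbf u\in\mathcal U}\max\Big(z,\ \max_t(\widehat d_t+u_t)\Big). \tag{D}$$

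The model of [1] has $\eta=1$, $z=-\infty$, no power limits, and i.i.d. errors with a density.

## III. The Structure of Optimal Control

We first define the leveling control and record inequalities that hold on every sample path. We then turn them into an inequality for adaptive policies, from which all the guarantees follow.

### A. The Leveling Control and the Energy Charge

In the variables $v_t=g(u_t)$ the feasible set is a polytope. Let $\mathcal V^{\rm R}$ be its face on which $\sum_tv_t$ is smallest, and consider

$$\min_{\mathbf v\in\mathcal V^{\rm R}}\ \sum_t\left(\widehat d_tv_t+\frac{(v_t^+)^2}{2\eta}+\frac{(v_t^-)^2}{2}\right). \tag{L}$$

The objective is strictly convex, so there is a unique solution $\mathbf v^\circ$.

**Definition 1** (Leveling Control). *The leveling control is $u_t^\circ=g^{-1}(v_t^\circ)$. Its modified forecast is $x_t=\widehat d_t+u_t^\circ$. We put $a_t=\eta$ if $u_t^\circ>0$, and $a_t=1$ otherwise.*

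The gradient of the objective of (L) at $\mathbf v^\circ$ is $\mathbf x$. Without power limits, (L) is a convex problem over a box in $(b_2,\dots,b_T)$. In that case a feasible sequence ending at $\underline b_{T+1}$ is the leveling control if and only if its states and modified forecast satisfy, for $t<T$,

$$x_t>x_{t+1}\Rightarrow b_{t+1}=\underline b_{t+1},\qquad x_t<x_{t+1}\Rightarrow b_{t+1}=\overline b_{t+1}. \tag{3}$$

For $\eta=1$ this is the taut string of [7].

For $\mathbf u\in\mathcal U$ write $\Delta_t=g(u_t)-g(u_t^\circ)$ and $\beta_t=\sum_{s\le t}\Delta_s$. The definition of $\mathcal V^{\rm R}$ gives $\beta_T\ge0$. Since $g(u)\le a_tu$, with equality at $u_t^\circ$, we also have

$$\Delta_t\le a_t(u_t-u_t^\circ). \tag{4}$$

**Lemma 1.** *For every $\mathbf u\in\mathcal U$ and every set $A=\{t:x_t\ge\ell\}$, we have $\sum_{t\in A}\Delta_t\ge0$.*

*Proof.* On the path with nodes $1,\dots,T+1$, send the signed flow $\beta_t$ from $t$ to $t+1$. The net outflow is $\Delta_t$ at $t\le T$ and $-\beta_T\le0$ at $T+1$. Decompose the flow into paths that follow its direction, each running from a node of positive net outflow to one of negative net outflow.

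If $\sum_A\Delta_t<0$, some path starts at $i\notin A$ and ends at $j\in A$. Then $i\le T$, $\Delta_i>0>\Delta_j$, and $x_i<x_j$. Add $\delta(\mathbf e_i-\mathbf e_j)$ to $\mathbf v^\circ$. Every coordinate or partial sum that changes moves toward its value under $\mathbf u$, and the total is unchanged. The new point therefore lies in $\mathcal V^{\rm R}$ for small $\delta>0$. The directional derivative of the objective is $x_i-x_j<0$, a contradiction. □

Let $A^\star$ be the set of periods where $x_t$ is largest, and put $w_t=a_t/\sum_{s\in A^\star}a_s$ for $t\in A^\star$.

**Corollary 1.** *For every $\mathbf u\in\mathcal U$,*

$$\sum_{t\in A^\star}w_t(u_t-u_t^\circ)\ge0, \tag{5}$$

$$\sum_tu_t\ge\sum_tu_t^\circ-(1-\eta)\sum_t(u_t^\circ)^+. \tag{6}$$

*In particular, $\mathbf u^\circ$ solves* (D), *and $Z^\star_{\rm D}=\max(z,\max_tx_t)$.*

*Proof.* Lemma 1 and (4) give (5). By (5), a weighted average of the numbers $\widehat d_t+u_t$ is at least $\max_tx_t$, which proves the last assertion. For (6), use $u=g(u)+(1-\eta)u^+$ and $\beta_T\ge0$. □

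Thus for $\eta=1$ the leveling control minimizes the energy charge. For $\eta<1$ its extra energy charge is at most the price of its own conversion losses.

### B. Comparison with Adaptive Control

The next lemma says that no policy can lower a suitably weighted sum of the loads in expectation.

**Lemma 2.** *Let $\theta_1,\dots,\theta_T$ be bounded nonnegative random variables such that*

$$x_s\ge x_t\ \Longrightarrow\ \mathbb E[\theta_s\mid\mathcal F_k]\ge\mathbb E[\theta_t\mid\mathcal F_k]\qquad\text{for all }k\le\min(s,t). \tag{7}$$

*Then every policy satisfies*

$$\mathbb E\sum_t\theta_ta_t(U_t-u_t^\circ)\ge0.$$

*Without power limits, it is enough to assume* (7) *for $|s-t|=1$.*

*Proof.* Define $\Delta_t$ and $\beta_t$ from $\mathbf U$. They are bounded and $\mathcal F_t$-measurable. By (4), it suffices to prove $\mathbb E\sum_t\theta_t\Delta_t\ge0$.

Suppose first that there are no power limits. Summation by parts gives

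$$\sum_t\theta_t\Delta_t=\theta_T\beta_T+\sum_{t<T}(\theta_t-\theta_{t+1})\beta_t.$$

The first term is nonnegative. If $x_t>x_{t+1}$, then $\beta_t\ge0$ by (3), and $\mathbb E[\theta_t-\theta_{t+1}\mid\mathcal F_t]\ge0$. If $x_t<x_{t+1}$, both signs are reversed. If $x_t=x_{t+1}$, the conditional expectation vanishes. So every term has nonnegative mean.

For the general case, scale so that $\theta_t\le1$. Call $\mathbf y\in[0,1]^T$ *ordered* if $x_s\ge x_t$ implies $y_s\ge y_t$. We construct a martingale $(\Theta^k,\mathcal F_k)_{k\le T}$ of ordered vectors with

$$\Theta_t^k=\mathbb E[\theta_t\mid\mathcal F_k]\qquad\text{for }t\ge k. \tag{8}$$

For $k=1$, (8) defines an ordered vector by (7). Add two dummy indices, one with $x=+\infty$ and constant coordinate $1$, the other with $x=-\infty$ and constant coordinate $0$.

Given $\Theta^k$, call the dummies and the indices $t>k$ *live*. Their coordinates in $\Theta^{k+1}$ are already prescribed. For $t\le k$, choose a live index $t'$ with the least $x_{t'}\ge x_t$ and a live index $t''$ with the greatest $x_{t''}\le x_t$. Since $\Theta^k$ is ordered,

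$$\Theta^k_t=\lambda_t\Theta^k_{t'}+(1-\lambda_t)\Theta^k_{t''}$$

for an $\mathcal F_k$-measurable $\lambda_t\in[0,1]$. Take $\lambda_t=0$ when the two endpoints coincide. Set

$$\Theta^{k+1}_t=\lambda_t\Theta^{k+1}_{t'}+(1-\lambda_t)\Theta^{k+1}_{t''}.$$

Then $\mathbb E[\Theta^{k+1}\mid\mathcal F_k]=\Theta^k$. The live coordinates are ordered by (7), and every other coordinate lies between those of its two live neighbors. Indices lying between the same live levels have coefficients $\lambda_t$ ordered like $x_t$. Hence $\Theta^{k+1}$ is ordered, which completes the construction.

Now $\mathbb E[\theta_t\Delta_t]=\mathbb E[\Theta^t_t\Delta_t]=\mathbb E[\Theta^T_t\Delta_t]$. An ordered vector is a nonnegative combination of indicators of sets $\{t:x_t\ge\ell\}$. Lemma 1 therefore gives $\sum_t\Theta^T_t\Delta_t\ge0$. □

### C. Certainty Equivalence under Dependent Errors

**Definition 2** (Balanced Pair). *For $s<t$, let $M=\max(\epsilon_s,\epsilon_t)$. Let $\mathcal G_{st}$ be generated by $\epsilon_1,\dots,\epsilon_{s-1}$, by $z-M$, and by the differences $\epsilon_j-M$ for $j\ne s,t$. The pair $\{s,t\}$ is balanced if*

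$$\mathbb E[\operatorname{sgn}(\epsilon_s-\epsilon_t)\mid\mathcal G_{st}]=0.$$

Unless $s=1$ and $z=-\infty$, the field $\mathcal G_{st}$ is generated by $M$ and the other $T-2$ errors. Balance then says that these data leave either member of the pair equally likely to be the larger.

For exchangeable errors every pair is balanced, because swapping $\epsilon_s$ and $\epsilon_t$ fixes the conditioning variables and reverses the sign.

Balance is strictly weaker than exchangeability. Let $\boldsymbol\zeta$ be centered and exchangeable with a density. Let $G_j\ge0$ be independent of $\boldsymbol\zeta$, with a common mean $m$ but otherwise arbitrary laws. Put

$$\epsilon_j=\zeta_j-G_j\mathbb 1\{\zeta_j=\min_i\zeta_i\}+m/T.$$

Swapping $\zeta_s$ and $\zeta_t$ shows that every pair is balanced, although the errors need not be identically distributed.

Put $Y_0=z$, $Y_t=x_t+\epsilon_t$, and $P=\max_{0\le t\le T}Y_t$, so that $Z(\mathbf u^\circ)=\mathbb EP$. The index $0$ is omitted when $z=-\infty$. Define the *peak shares*

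$$\theta_t=\frac{\mathbb 1\{Y_t=P\}}{\#\{j:Y_j=P\}}.$$

**Lemma 3.** *The peak shares satisfy* (7) *for every balanced pair, taken in either order.*

*Proof.* Suppose $x_s=x_t$. Then

$$\theta_s-\theta_t=\operatorname{sgn}(\epsilon_s-\epsilon_t)\,\frac{\mathbb 1\{Y_j\le x_s+M\text{ for all }j\ne s,t\}}{1+\#\{j\ne s,t:Y_j=x_s+M\}}. \tag{9}$$

The fraction is a function of $z-M$ and the differences $\epsilon_j-M$. Balance and the independence of $\xi$ give $\mathbb E[\theta_s-\theta_t\mid\mathcal F_k]=0$ for $k\le\min(s,t)$.

This computation holds for any vector in place of $\mathbf x$ whose entries $s$ and $t$ agree. Raising entry $s$ cannot decrease $\theta_s$ or increase $\theta_t$. The case $x_s>x_t$ follows. □

**Theorem 1** (Certainty Equivalence up to the Efficiency). *Assume that all pairs are balanced, or that there are no power limits and all pairs $\{t,t+1\}$ are balanced. Then*

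$$Z(\mathbf u^\circ)-Z^\star_{\rm D}\le\frac1\eta\left(Z^\star_{\rm SC}-Z^\star_{\rm D}\right). \tag{10}$$

*If $\eta=1$, the leveling control minimizes both $Z$ and $J$ over all policies.*

*Proof.* Let $W=z$ if $z\ge\max_tx_t$, and $W=\sum_{t\in A^\star}w_tY_t$ otherwise. Then $W\le P$ and $\mathbb EW=Z^\star_{\rm D}$.

Let $P_{\mathbf U}$ be the billed peak under a policy. It is at least $z$ and at least each $Y_t+U_t-u_t^\circ$. By (5), it is also at least $W$. Average these bounds with the respective weights $\theta_0$, $\theta_ta_t$, and

$$\gamma=\sum_{t\in\mathcal T}\theta_t(1-a_t)\in[0,1-\eta].$$

The weights sum to one, and $Y_t=P$ whenever $\theta_t>0$. Thus

$$P_{\mathbf U}\ge(1-\gamma)P+\gamma W+\sum_{t\in\mathcal T}\theta_ta_t(U_t-u_t^\circ).$$

Since $W\le P$, the first two terms add up to at least $\eta P+(1-\eta)W$. The last term has nonnegative mean by Lemmas 2 and 3. Hence

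$$Z(\mathbf U)\ge\eta Z(\mathbf u^\circ)+(1-\eta)Z^\star_{\rm D},$$

which is (10). The assertion about $J$ follows from (6). □

**Corollary 2.** *Under the assumptions of Theorem 1, if $\widehat{\mathbf d}\ge0$ and $\mathbf x\ge0$, then $J(\mathbf u^\circ)\le J(\mathbf U)/\eta$ for every policy.*

*Proof.* Here $Z^\star_{\rm D}\ge0$, so $Z(\mathbf U)\ge\eta Z(\mathbf u^\circ)$. Also $(u_t^\circ)^+\le x_t$, so (6) gives $\sum_t(\widehat d_t+U_t)\ge\eta\sum_tx_t$. □

For lossless storage and errors with a density, both balance assumptions of Theorem 1 are necessary.

**Theorem 2** (Characterization of the Error Laws). *Let $\eta=1$. Fix $z$ and an error law with a joint density.*

*(a) Fix any storage without power limits and with $\underline b_t<\overline b_t$ for $2\le t\le T$. The leveling control is optimal for* (SC) *for every forecast if and only if all pairs $\{t,t+1\}$ are balanced.*

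*(b) The leveling control is optimal for* (SC) *for every forecast and every storage of the form* (2) *if and only if all pairs are balanced.*

*Proof.* Sufficiency is Theorem 1. For necessity, fix $s<t$, with $t=s+1$ in (a), and any $\mathbf x\in\mathbb R^T$ with $x_s=x_t$. We build an instance whose modified forecast is $\mathbf x$ and in which $\mathbf u^\circ+\delta(\mathbf e_s-\mathbf e_t)$ is feasible for small $\delta$ of either sign.

- In (a), put $b_{j+1}$ at its lower limit, its midpoint, or its upper limit according as $x_j$ is greater than, equal to, or less than $x_{j+1}$. Put $b_{T+1}=\underline b_{T+1}$ and $\widehat d_j=x_j-(b_{j+1}-b_j)$. By (3), this trajectory is that of the leveling control.
- In (b), use the power limits to force $u_j=0$ for $j\ne s,t$. Require $b_1=b_{T+1}=1$, take the other energy limits to be $[0,2]$, and let $\widehat{\mathbf d}=\mathbf x$. Then $\mathbf u^\circ=\mathbf 0$.

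For $E\in\sigma(\epsilon_1,\dots,\epsilon_{s-1})$, the sequence $\mathbf u^\circ+\delta\mathbb 1_E(\mathbf e_s-\mathbf e_t)$ is a policy. The maximum defining $P$ is almost surely attained at a single index. By dominated convergence, the cost of this policy has derivative $\mathbb E[\mathbb 1_E(\theta_s-\theta_t)]$ at $\delta=0$. Optimality makes this derivative zero. By (9), $\operatorname{sgn}(\epsilon_s-\epsilon_t)$ therefore integrates to zero over

$$E\cap\{z-M\le x_s\}\cap\bigcap_{j\in\mathcal T\setminus\{s,t\}}\{\epsilon_j-M\le x_s-x_j\}.$$

The thresholds $x_s$ and $x_s-x_j$ are arbitrary real numbers. These events form a $\pi$-system that generates $\mathcal G_{st}$ and contains a sequence increasing to the whole space. Hence the pair is balanced. □

### D. Second-Order Bounds for Log-Concave Errors

In this subsection the errors are i.i.d. with a density, and their distribution function $F$ is log-concave. Every log-concave density has such a distribution function [14], so Gaussian, Laplace, logistic and uniform errors are included.

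The proof of Theorem 1 discards part of the peak share of each charging period, which costs a term of order $1-\eta$. We now select a nearly maximal period whose probabilities already contain the factors $a_t$.

For $\mathbf c\in(0,\infty)^T$, let $\mu(\mathbf c)$ be the mean of the distribution function

$$H_{\mathbf c}(y)=\mathbb 1\{y\ge z\}\prod_tF(y-x_t)^{c_t}.$$

This mean is finite, because $1-F^c\le\max(1,c)(1-F)$ and log-concavity makes the lower tail of $F$ decay at least exponentially. When all $c_t=1$ we obtain the distribution function $H$ of $P$.

**Lemma 4.** *Let $\boldsymbol\alpha\in(0,2)^T$ satisfy $\alpha_s/a_s\ge\alpha_t/a_t$ whenever $x_s\ge x_t$. Put $c_t=1-(1-\alpha_t)^2$. Then $Z^\star_{\rm SC}\ge\mu(\mathbf c)$.*

*Proof.* On $\{F>0\}$ let $\Lambda=-\log F$, and let $r$ be minus its right derivative. The function $\Lambda$ is convex and maps the interval $I=\{0<F<1\}$ bijectively onto $(0,\infty)$. The function $r$ is nonincreasing and is positive on $I$. Both vanish where $F=1$. Below, an integrand is taken to be zero wherever one of its factors of $F$ vanishes.

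Define $\tilde\epsilon_t\in I$ by

$$\alpha_t\Lambda(\tilde\epsilon_t)=\Lambda(\epsilon_t).$$

Since $\Lambda(\epsilon_t)$ is standard exponential, $\tilde\epsilon_t$ has distribution function $F^{\alpha_t}$ and density $\alpha_trF^{\alpha_t}$. Put $S_0=z$ and $S_t=x_t+\tilde\epsilon_t$. Let $\tau$ be the almost surely unique index maximizing $S_t$. Then $\mathbb ES_\tau=\mu(\boldsymbol\alpha)$.

For $k\le t$, independence gives

$$\mathbb P(\tau=t\mid\mathcal F_k)=\alpha_t\int_{\max(S_0,\dots,S_{k-1})}^\infty r(y-x_t)\prod_{j\ge k}F(y-x_j)^{\alpha_j}\,dy.$$

The range of integration and the product are the same for all $t\ge k$, and $r$ is nonincreasing. Hence the variables $\mathbb 1\{\tau=t\}/a_t$ satisfy (7). The billed peak of any policy is at least $Y_\tau+\sum_{t\in\mathcal T}\mathbb 1\{\tau=t\}(U_t-u_t^\circ)$. Lemma 2 yields

$$Z^\star_{\rm SC}\ge\mathbb EY_\tau. \tag{11}$$

By convexity, $\Lambda(\epsilon_t)\ge\Lambda(\tilde\epsilon_t)-r(\tilde\epsilon_t)(\epsilon_t-\tilde\epsilon_t)$. Therefore

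$$Y_t-S_t\ge(1-\alpha_t)\frac{\Lambda(\tilde\epsilon_t)}{r(\tilde\epsilon_t)}.$$

On $\{\tau=t\}$, the variable $S_t$ has sub-probability density $\alpha_tr(y-x_t)H_{\boldsymbol\alpha}(y)$. Integrate the last inequality against this density and sum over $t$. Since $Y_0=S_0$, we get

$$\mathbb EY_\tau\ge\mu(\boldsymbol\alpha)+\int C(y)H_{\boldsymbol\alpha}(y)\,dy,\qquad C(y)=\sum_t\alpha_t(1-\alpha_t)\Lambda(y-x_t). \tag{12}$$

The integrals converge absolutely, because $\Lambda F^{\alpha}$ is $O(1-F)$ as $F\to1$ and $O(F^{\alpha/2})$ as $F\to0$.

Finally, $c_t=\alpha_t+\alpha_t(1-\alpha_t)$, so $H_{\mathbf c}=H_{\boldsymbol\alpha}e^{-C}$. Consequently

$$\mu(\mathbf c)-\mu(\boldsymbol\alpha)=\int H_{\boldsymbol\alpha}\,(1-e^{-C})\,dy\le\int CH_{\boldsymbol\alpha}\,dy.$$

Together with (11) and (12), this proves the lemma. □

**Theorem 3** (Second-Order Certainty Equivalence). *Let the errors be i.i.d. with a density and a log-concave distribution function. Put $\kappa=(1-\eta)/(1+\eta)$ and $R=Z(\mathbf u^\circ)-Z^\star_{\rm SC}$. For every forecast and every storage of the form* (1)–(2), *the following hold.*

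*(a) $R\le(1-\eta)^2\,\big(Z(\mathbf u^\circ)-Z^\star_{\rm D}\big)$.*

*(b) If $z$ is finite, then*

$$Z(\mathbf u^\circ)-z\le\frac{(1+\eta)^2}{4\eta}\,\big(Z^\star_{\rm SC}-z\big).$$

*(c) If $\kappa^2<1/2$ and $P$ has finite variance, then*

$$R\le\frac{\kappa^2}{\sqrt{1-2\kappa^2}}\sqrt{\operatorname{Var}P}.$$

*For Gaussian errors of variance $\sigma^2$, one may replace $\sqrt{\operatorname{Var}P}$ by $\sigma$.*

*Proof.* Take $\alpha_t=2a_t/(1+\eta)\in\{1-\kappa,1+\kappa\}$. Lemma 4 shows that $Z^\star_{\rm SC}$ is at least the mean of $H^\rho$, where

$$\rho=1-\kappa^2=\frac{4\eta}{(1+\eta)^2}.$$

For $h\in[0,1]$ and $\rho\in(0,1]$, concavity gives $1-h^\rho\ge\rho(1-h)$. Thus, for finite $z$,

$$Z^\star_{\rm SC}-z\ge\int_z^\infty(1-H^\rho)\,dy\ge\rho\int_z^\infty(1-H)\,dy=\rho\,\big(Z(\mathbf u^\circ)-z\big).$$

This is (b).

For (c), let $Q$ be the quantile function of $P$. The mean of $H^\rho$ is $\int_0^1Q(s)\rho s^{\rho-1}ds$. By the Cauchy–Schwarz inequality,

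$$R\le\int_0^1\big(Q(s)-\mathbb EP\big)\big(1-\rho s^{\rho-1}\big)\,ds\le\sqrt{\operatorname{Var}P}\ \frac{1-\rho}{\sqrt{2\rho-1}}.$$

For i.i.d. Gaussian errors, the Poincaré inequality [15] states that $\operatorname{Var}f(\boldsymbol\epsilon)\le\sigma^2\,\mathbb E\|\nabla f(\boldsymbol\epsilon)\|^2$ for Lipschitz $f$. The peak $P$ is a $1$-Lipschitz function of $\boldsymbol\epsilon$, so $\operatorname{Var}P\le\sigma^2$.

If $Z^\star_{\rm D}=z$, then (a) follows from (b) and $\kappa\le1-\eta$. Otherwise choose $t^\star\in A^\star$ with the largest $a_t$. Put $\alpha_t=a_t/a_{t^\star}$ on $A^\star$ and $\alpha_t=a_t$ elsewhere. Lemma 4 applies, with $c_{t^\star}=1$ and all $c_t\ge\rho':=1-(1-\eta)^2$.

Write $H=F_\star K$, where $F_\star(y)=F(y-x_{t^\star})$ and $K$ is the product of the remaining factors. The mean of $F_\star$ is $Z^\star_{\rm D}$. Hence

$$Z^\star_{\rm SC}-Z^\star_{\rm D}\ge\int F_\star(1-K^{\rho'})\,dy\ge\rho'\int F_\star(1-K)\,dy=\rho'\big(Z(\mathbf u^\circ)-Z^\star_{\rm D}\big),$$

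which is (a). □

The factor in (b) is Kantorovich's constant. With $z=0$ it bounds the ratio of expected demand charges, and for $\eta=0.9$ it equals $361/360$.

Theorem 3 concerns the demand charge only. For the whole bill, (6) gives

$$J(\mathbf u^\circ)-\inf_{\mathbf U}J(\mathbf U)\le qR+p(1-\eta)\sum_t(u_t^\circ)^+.$$

## IV. Algorithm

The procedure of [1] improves a solution of (D) by repeated random exchanges between two periods. The leveling control can instead be computed directly, without samples or an error model.

**Algorithm 1** (Leveling)

1. Minimize $\sum_tv_t$ by linear programming, subject to $g(\underline u_t)\le v_t\le g(\overline u_t)$ and $\underline b_{t+1}\le b_1+\sum_{s\le t}v_s\le\overline b_{t+1}$. Fix the sum at its minimum.
2. Write $v_t=v_t^{\rm c}-v_t^{\rm d}$ with $v_t^{\rm c},v_t^{\rm d}\ge0$. Under the same constraints, solve the convex quadratic program
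$$\min\ \sum_t\Big(\widehat d_tv_t+\frac{(v_t^{\rm c})^2}{2\eta}+\frac{(v_t^{\rm d})^2}{2}\Big).$$
3. Return $u_t^\circ=v_t^{\rm c}/\eta-v_t^{\rm d}$.

If $v_t^{\rm c}$ and $v_t^{\rm d}$ were both positive, decreasing them equally would lower the objective. Step 2 therefore solves (L).

## V. Worst-Case Examples

The following examples use $b_1=0$, a lower energy limit of zero, a constant capacity, and no power limits. In each, the leveling control is identified by (3).

**Theorem 4** (Sharpness). *Fix $\eta\in(0,1)$.*

*(a) For every $0\le C<1/\eta$ there is an instance with $z=-\infty$ in which no single policy satisfies*

$$Z(\mathbf U)-Z^\star_{\rm D}\le C\,(Z^\star_{\rm SC}-Z^\star_{\rm D})$$

*for all centered i.i.d. error laws. For $\mathbf u^\circ$, the inequality fails for a law with a density.*

*(b) The constant in Theorem 3(b) is best possible, already for uniform errors. The constant $(1-\eta)^2$ in Theorem 3(a) cannot be reduced below $\kappa^2\ge(1-\eta)^2/4$.*

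*(c) For i.i.d. Gaussian errors of variance $\sigma^2>0$, there is a two-period instance with $z=-\infty$ in which $\mathbf u^\circ$ is the only solution of* (D) *and $R\ge\frac{\sqrt\pi}{4}\kappa^2\sigma$.*

*Proof.* (a) Take $T=n+2$, capacity $\eta n$, and $\widehat{\mathbf d}=(1,-1,\dots,-1,\eta n)$. Then

$$\mathbf u^\circ=(0,1,\dots,1,-\eta n),\qquad\mathbf x=(1,0,\dots,0),\qquad Z^\star_{\rm D}=1.$$

Every policy has $U_1\ge0$, so its peak is at least $1+\epsilon_1$. Thus $Z(\mathbf U)-1$ is the mean of the nonnegative *excess* of the peak over $1+\epsilon_1$.

For $0<m<1\le h$, let each error equal $h-m$, a *spike*, with probability $\nu=m/h$, and $-m$ otherwise. Suppose that $\mathbf U$ satisfies the stated inequality for all these laws. Fix $m$, and let $\tilde{\mathbf u}(\xi)$ be the sequence that $\mathbf U$ plays along the history without spikes.

For $h=1$, the leveling control has zero excess, so $\mathbf U$ must have zero excess almost surely. This forces $\tilde u_1=0$. On the event that the only spike occurs at $t\ge2$, it also forces $\tilde u_t\le u_t^\circ$. Feasibility gives $\sum_tg(\tilde u_t)\ge0=\sum_tg(u_t^\circ)$. Hence $\tilde{\mathbf u}=\mathbf u^\circ$ almost surely.

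Now take $h=1+1/n$ with the same $m$. The history without spikes is unchanged. A single spike at any $t\ge2$ therefore causes an excess of at least $1/n$, and

$$Z(\mathbf U)-1\ge\frac{n+1}{n}\,\nu(1-\nu)^{n+1}.$$

The feasible sequence $\mathbf u'=(0,1-\frac1n,\dots,1-\frac1n,-\eta(n-1))$ has modified forecast $(1,-\frac1n,\dots,-\frac1n,\eta)$. Its excess vanishes unless the last period has a spike, and is then at most $\eta+1/n$. So $Z^\star_{\rm SC}-1\le\nu(\eta+1/n)$, and

$$C\ge(1-\nu)^{n+1}\,\frac{n+1}{\eta n+1}.$$

This fails if $n$ is chosen large and then $m$ small. Adding small independent centered uniform noise to the errors changes $Z(\mathbf u^\circ)$ and $Z(\mathbf u')$ arbitrarily little. That proves the assertion about densities.

(b) Take $n$ periods with forecast $-k$, followed by $k$ periods with forecast $\eta n$, and capacity $\eta nk$. Then $\mathbf u^\circ=-\widehat{\mathbf d}$ and $\mathbf x=\mathbf 0$. Let the errors be uniform on $[-1,1]$, and let $z=1-\delta$ for small $\delta>0$, so that $Z^\star_{\rm D}=z$. Put

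$$\lambda=\frac{\sum_ta_t}{\sum_ta_t^2},\qquad u_t'=u_t^\circ+\delta(\lambda a_t-1).$$

This sequence is feasible for small $\delta$. Indeed, its signs are those of $\mathbf u^\circ$, it charges no more because $\lambda\eta\le1$, and it ends empty because $\sum_ta_t(\lambda a_t-1)=0$.

For small $y\ge-\delta$ we have $\mathbb E(y+\epsilon_t-z)^+=(y+\delta)^2/4$. Under either sequence, two or more loads exceed $z$ with probability $O(\delta^2)$, and each does so by $O(\delta)$. Hence

$$Z(\mathbf u^\circ)-z=\frac{(n+k)\delta^2}{4}+O(\delta^3),\qquad Z(\mathbf u')-z=\frac{(\eta n+k)^2}{\eta^2n+k}\cdot\frac{\delta^2}{4}+O(\delta^3).$$

Let $\delta\to0$ and then $k/n\to\eta$. The ratio of the second quantity to the first tends to $4\eta/(1+\eta)^2=1-\kappa^2$, which proves both claims. Adding one constant to $z$ and to all forecasts gives the same example for any finite floor.

(c) By scaling, assume $\sigma\le1/2$. Use the forecast and storage of (b) with $n=k=1$, and let $z=-\infty$. Feasibility gives $\widehat d_2+u_2\ge\eta(1-u_1)\ge0$, with equality throughout only at $\mathbf u^\circ$. So (D) has a unique solution.

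For $s\in[0,1]$, the modified forecast $(-s,\eta s)$ is feasible. With $y=(1+\eta)s$ and $N=\epsilon_1-\epsilon_2$, its expected peak is

$$\tfrac12\big(\mathbb E|N-y|-\kappa y\big).$$

The function $\mathbb E|N-y|$ has zero derivative at $0$, and its second derivative is at most $1/(\sqrt\pi\sigma)$. The improvement over $\mathbf u^\circ$ is therefore at least $\kappa y/2-y^2/(4\sqrt\pi\sigma)$. Take $y=\sqrt\pi\kappa\sigma\le1$. □

Part (c) shows that the exact conclusion of [1] fails for every $\eta<1$. It also shows that the Gaussian bound in Theorem 3(c) has the correct order as $\eta\to1$.

## VI. Conclusion

One offline schedule remains competitive with all adaptive policies well beyond the lossless i.i.d. model. For lossless storage and errors with a joint density, balance characterizes its optimality on all instances. With losses and balanced errors, it attains the factor $1/\eta$, the best possible for a distribution-free policy. For i.i.d. log-concave errors and a finite floor, the sharp factor for the demand billed above the floor is $(1+\eta)^2/(4\eta)$.

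Two questions remain open. The best constant in Theorem 3(a) is determined here only within a factor of four. Also, Theorem 2 characterizes optimality of the leveling control, and does not exclude that a different solution of (D) is optimal for a particular unbalanced law.
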